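# When Can a Commonly Known Gossip Protocol Be Verified?

Claude

*Autonomous unpublished manuscript*

### A Classification of the 18 Call Types for Protocols with Existential Guards

**Abstract.** An epistemic gossip protocol tells agents whom to call on the basis of what they know. If the protocol is common knowledge, then what they know depends in turn on the calls it permits. For protocols with existential guards, which test what agents consider possible, Apt, Grossi and van der Hoek resolved this circularity by a greatest fixpoint. We determine for each of their 18 call types whether the resulting protocols can be executed and verified.

For ten types, including both asynchronous push-pull types, the fixpoint is reached after finitely many iterations and is an effectively regular language. The agents can then be implemented by finite automata, and partial correctness, termination and fair termination are decidable. For the six synchronous types, in which outsiders notice a call but not its participants, membership in the fixpoint is decidable, but partial correctness and termination are not. The remaining two types are asynchronous push and pull in which the receiver sees only the merged set of secrets. For them even membership is undecidable. The undecidability results use nested guards and treat the set of agents as part of the input.

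## 1 Introduction

The gossip problem concerns a group of agents, each of whom starts with a private secret. They pass on secrets in calls between two agents, with the aim that everybody learns all of them. In an *epistemic gossip protocol* [2,5] there is no central schedule. Each agent has instructions such as "call $b$ if you consider it possible that $b$ does not have your secret".

What an agent considers possible depends on which call sequences she takes into account. In the simplest semantics she takes into account all of them, even those that the protocol forbids. If the protocol is common knowledge, she should discard the forbidden sequences. But this changes her knowledge, so it changes which calls are permitted, and further sequences may have to be discarded. We ask whether the outcome of this process can be computed and verified.

**Background.** The circularity was left as an open issue in [2]. In [3] Apt, Grossi and van der Hoek distinguished 18 types of calls. They showed that for each type, and each protocol with existential guards, the Knaster–Tarski theorem provides a greatest set of call sequences that is stable under the above process. Their argument gives no algorithm. The difficulty is greatest for asynchronous calls, where an agent may confuse the actual call sequence with sequences of any length.

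When the protocol is not known to the agents, much is decidable. Apt and Wojtczak [4] proved this for implementability, partial correctness, termination and fair termination, for asynchronous push-pull calls and guards without nested modalities. Van Ditmarsch, van der Hoek and Kuijer [10] proved that model checking and validity are decidable for a wide range of call types.

A modality for knowledge given a protocol was introduced in [7] and used for asynchronous calls in [8]. Several of its logics were axiomatised and shown decidable in [9]. This modality is stratified by design: the guards of a protocol may refer only to knowledge of simpler protocols. So it avoids the circularity studied here.

Protocols whose guards are evaluated in the system that they themselves generate are the knowledge-based programs of [11]. Under perfect recall such programs need not have finite-state implementations [13]. In gossip, however, the distribution of secrets changes only a bounded number of times along any computation, so the general negative results do not settle the matter.

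**Contributions.** Theorem 1 classifies all 18 call types under the fixpoint semantics of [3]. There are three classes.

- For ten types every protocol with existential guards has a finite-state implementation, which can be computed. All the verification problems mentioned above are decidable, for any nesting of modalities. This class contains the asynchronous push-pull type of [2,4].
- For the six synchronous types the protocols can be executed, but partial correctness and termination are undecidable.
- For the asynchronous push and pull types of [2] these problems are undecidable, and so is the question whether a given first call is permitted.

In the last two cases the set of agents is part of the input, and the guards we construct have modal depth at most four.

For asynchronous calls the dividing line has a simple description. Verification is decidable for exactly those types in which both participants of a call can always tell that it merely repeats an earlier one.

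The positive result combines the removal of redundant calls, an idea from [4], with the well-quasi-ordering argument familiar from infinite-state verification [1,6]. In the negative results two observers take turns to hold a machine configuration, an idea used for the common knowledge operator in [14]. The main work here is to realise this using only calls, without such an operator and without a programmable environment.

**Paper outline.** Section 2 recalls the framework and Section 3 states the classification. Section 4 proves its positive part and Section 5 its negative parts. Section 6 derives some consequences, and Section 7 lists open problems.

## 2 Knowledge-Based Gossip

The framework of this section is that of [3].

### 2.1 Calls

Let $Ag$ be a finite set of at least three **agents**. The secret of agent $a$ is written $A$, that of $b$ is written $B$, and so on. A **gossip situation** assigns to each agent the set of secrets she has. Initially each agent has only her own secret.

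A **call** $ab$ has a caller $a$ and a different callee $b$. A **call type** is a triple $\tau=(\mathsf p,\mathsf d,\mathsf o)$ with the following components.

- The **privacy** $\mathsf p$ is ○ (outsiders see who calls whom), ◐ (outsiders see only that some call takes place), or ● (outsiders see nothing). We refer to the last two as synchronous and asynchronous.
- The **direction** $\mathsf d$ is ▷ (*push*: the callee acquires the caller's secrets), ◁ (*pull*: the caller acquires the callee's secrets), or ◇ (*push-pull*: both happen). An agent who acquires her partner's secrets is **affected** by the call.
- The **observance** $\mathsf o$ is α (an affected agent sees her own set of secrets after the call) or β (she sees her partner's set before the call).

Fix a call type. Let $\mathbf C$ be the set of finite call sequences, which we also call **runs**. We write $\epsilon$ for the empty run and a dot for concatenation.

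The **view** of agent $a$ in a run is obtained as follows. Each call involving $a$ is kept and, if it affects $a$, is labelled with the set she sees. Each other call is kept under ○, replaced by a fixed symbol under ◐, and deleted under ●. We write $\mathbf c\sim_a\mathbf d$ if $a$ has the same view in $\mathbf c$ and $\mathbf d$. An induction on $|\mathbf c|+|\mathbf d|$ shows that this is the relation defined by rules in [3]. The view of $a$ determines her set of secrets before and after each of her calls.

### 2.2 Language and semantics

Formulas are given by

$$\phi ::= F_aS\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid\hat K_a\phi ,$$

where $a$ is an agent and $S$ a secret. They are evaluated at a run $\mathbf c$ in a set $X\subseteq\mathbf C$ that contains $\mathbf c$:

- $F_aS$ holds iff $a$ has $S$ after $\mathbf c$;
- $\hat K_a\phi$ holds iff $\phi$ holds, in $X$, at some $\mathbf d\in X$ with $\mathbf c\sim_a\mathbf d$.

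We call such a $\mathbf d$ a *witness*. The set of runs of $X$ at which $\phi$ holds is denoted by $[\![\phi]\!]_X$. Knowledge is defined by $K_a\phi=\neg\hat K_a\neg\phi$.

A formula is **existential** if negation occurs only in front of atoms. We tacitly rewrite propositional formulas in this form.

### 2.3 Commonly known protocols

A **protocol** $P$ is a finite set of instructions $\phi\to\mathsf c$, where $\mathsf c$ is a call. The **guard** $\phi$ is built by $\wedge$ and $\vee$ from existential formulas $\hat K_a\psi$, where $a$ is the caller in $\mathsf c$. So throughout the paper all protocols have existential guards. Examples are Learn New Secrets, with the instructions $\hat K_a\neg F_aB\to ab$, and Hear My Secret, with the instructions $\hat K_a\neg F_bA\to ab$.

For $X\subseteq\mathbf C$ let $\Gamma^P(X)$ be the set of runs $\mathbf c$ such that for every prefix $\mathbf d.\mathsf c$ of $\mathbf c$ there is an instruction $\phi\to\mathsf c$ with $\mathbf d\in[\![\phi]\!]_X$. Put

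$$\rho^P(X)=X\cap\Gamma^P(X).$$

Existential formulas stay true when $X$ grows, so both operators are monotone. Following [3], the **tree** $\mathcal T_P$ of the commonly known protocol $P$ is the greatest fixpoint of $\rho^P$.

**Note 1.** *The set $\mathcal T_P$ contains every $Y$ with $Y\subseteq\Gamma^P(Y)$, and $\mathcal T_P=\Gamma^P(\mathcal T_P)$. In particular, it contains $\epsilon$ and is closed under prefixes.*

*Proof.* The fixpoints of $\rho^P$ are the sets $Y$ with $Y\subseteq\Gamma^P(Y)$. By the Knaster–Tarski theorem [16] the greatest such set is a fixpoint of $\Gamma^P$. □

The **stages** of $P$ are $X_0=\mathbf C$ and $X_{k+1}=\rho^P(X_k)$. They decrease and contain $\mathcal T_P$, so $X_{k+1}=X_k$ implies $X_k=\mathcal T_P$. The stage $X_1$ is the computation tree of $P$ when the agents do not know the protocol.

**Example 1.** Take the type (●, ◇, α), agents $a,b,c$, and the single instruction $\hat K_aF_bC\to ab$. In $X_0$ agent $a$ always considers it possible that $b$ has just called $c$. So $X_1$ consists of all repetitions of $ab$. But $F_bC$ is false throughout $X_1$, so $\mathcal T_P=X_2=\{\epsilon\}$. □

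A **computation** is a maximal path from the root of $\mathcal T_P$. An agent is *enabled* at a run if the run can be extended in $\mathcal T_P$ by a call in which she is the caller. A computation is **fair** if it is finite or every agent who is enabled infinitely often is a caller infinitely often.

The protocol **terminates** if all computations are finite. By König's lemma this means that $\mathcal T_P$ is finite. It **fairly terminates** if all fair computations are finite. It is **partially correct** if at every leaf of $\mathcal T_P$ every agent has every secret. Finally, **membership** is the problem of deciding, given $P$ and $\mathbf c$, whether $\mathbf c\in\mathcal T_P$. In all these problems the set of agents is given with the protocol.

## 3 Classification of the Call Types

We say that a call type is **tame** if its privacy is ○, or if its privacy is ● and it has direction ◇ or observance β.

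**Theorem 1.** *Consider commonly known protocols with existential guards, where the set of agents is part of the input.*

1. *For each of the ten tame call types and each protocol $P$, the tree $\mathcal T_P$ equals some finite stage $X_k$. It is a regular language, and an automaton for it can be computed from $P$. Membership, partial correctness, termination and fair termination are decidable.*
2. *For each of the six call types with privacy ◐, membership is decidable, while partial correctness and termination are undecidable.*
3. *For each of the types (●, ▷, α) and (●, ◁, α), membership, partial correctness and termination are undecidable.*

*The undecidability claims hold already for guards of modal depth at most four.*

The following table shows which part applies to each type.

| | ◇, α | ◇, β | ▷, β | ◁, β | ▷, α | ◁, α |
|---|---|---|---|---|---|---|
| ○ | 1 | 1 | 1 | 1 | 1 | 1 |
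| ◐ | 2 | 2 | 2 | 2 | 2 | 2 |
| ● | 1 | 1 | 1 | 1 | 3 | 3 |

The next two sections contain the proof.

## 4 The Tame Call Types

We first show that a single step of the iteration is effective. This holds for all 18 types.

**Lemma 1.** *Given a finite automaton for $X$, a formula $\phi$ and a protocol $P$, one can compute finite automata for $[\![\phi]\!]_X$, $\Gamma^P(X)$ and $\rho^P(X)$.*

*Proof.* The map $v_a$ that sends a run to the view of $a$ is computed by a finite transducer whose states are the gossip situations. The same states recognise the runs that satisfy an atom. Regular languages are effectively closed under Boolean operations and under images and inverse images of finite transducers. Since

$$[\![\hat K_a\phi]\!]_X=X\cap v_a^{-1}\big(v_a([\![\phi]\!]_X)\big),$$

the first claim follows by induction on $\phi$.

Let $E_{\mathsf c}$ be the union of the sets $[\![\phi]\!]_X$ over the instructions $\phi\to\mathsf c$. The complement of $\Gamma^P(X)$ is $\bigcup_{\mathsf c}(\mathbf C\setminus E_{\mathsf c}).\mathsf c.\mathbf C$. This gives the other two claims. □

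It remains to show that the iteration stops. Define the **content** of an occurrence of a call in a run as follows. For direction ◇ it is the set that both participants have after the call. For ▷ and ◁ it is the set of the sending agent. An occurrence is a **repeat** if an earlier occurrence of the same call has the same content.

**Lemma 2.**

*(i) A repeat does not change the gossip situation.*

*(ii) Suppose that the direction is ◇ or the observance is β. Then the view of an agent determines which of her calls are repeats.*

*Proof.* (i) Let $Q$ be the content. Since the earlier occurrence, each affected agent has had all secrets in $Q$. In the repeat she receives only secrets from $Q$.

(ii) The view of a participant contains all earlier occurrences of the same call. So it suffices to show that it determines their contents. For ◇ the content is her own set after the call. For ▷ and ◁ it is the sender's set, which the sender knows and which the receiver sees under β. □

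**Example 2.** Claim (ii) fails for the type (●, ▷, α). Agent $b$ has the same view in the runs $cb.ab.ab$ and $cb.ab.ca.ab$. The last call is a repeat in the first run but not in the second. Agent $b$ does not notice that $a$ has learned $C$, because he has $C$ already. Section 5.3 exploits this. □

Write $\mathbf d\preceq\mathbf c$ if $\mathbf d$ is obtained from $\mathbf c$ by deleting some of its repeats. By Lemma 2(i) each remaining call takes place in the same gossip situation as before, and so gives rise to the same observations. The final situations are equal as well. Call $X$ **downward closed** if $\mathbf d\preceq\mathbf c\in X$ implies $\mathbf d\in X$.

**Lemma 3.** *There is no infinite strictly decreasing sequence of downward closed sets.*

*Proof.* A call occurs with a given content at most once as a non-repeat. So the subsequence of non-repeats of a run, its *skeleton*, has bounded length, and there are finitely many skeletons. A run is determined by its skeleton and by the blocks of repeats that follow the calls of the skeleton. If $\mathbf d$ and $\mathbf c$ have the same skeleton and each block of $\mathbf d$ is a subsequence of the corresponding block of $\mathbf c$, then $\mathbf d\preceq\mathbf c$.

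By Higman's lemma [12] the subsequence order on words over a finite alphabet is a well-quasi-order, and so is any finite product of such orders. Hence in every infinite sequence $\mathbf c_0,\mathbf c_1,\dots$ of runs there are $k<l$ with $\mathbf c_k\preceq\mathbf c_l$.

Now suppose that $Y_0\supsetneq Y_1\supsetneq\cdots$ are downward closed, and choose $\mathbf c_k\in Y_k\setminus Y_{k+1}$. For suitable $k<l$ we get $\mathbf c_k\preceq\mathbf c_l\in Y_{k+1}$. So $\mathbf c_k\in Y_{k+1}$, a contradiction. □

**Lemma 4.** *Consider a tame type with privacy ●. If $X$ is downward closed, then so are $\rho^P(X)$ and $[\![\phi]\!]_X$ for every existential $\phi$.*

*Proof.* We treat $[\![\phi]\!]_X$ by induction on $\phi$. The case of literals follows from Lemma 2(i), and the cases of $\wedge$ and $\vee$ are immediate.

Suppose that $\hat K_a\psi$ holds at $\mathbf c$ with a witness $\mathbf c'$, and let $\mathbf d\preceq\mathbf c$. The calls involving $a$ in $\mathbf c$ and in $\mathbf c'$ correspond to each other one by one. Obtain $\mathbf d'$ from $\mathbf c'$ by deleting those calls involving $a$ whose counterparts were deleted from $\mathbf c$. By Lemma 2(ii) these are repeats in $\mathbf c'$. So $\mathbf d'\preceq\mathbf c'$, and by the induction hypothesis $\mathbf d'\in[\![\psi]\!]_X$.

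Calls not involving $a$ leave no trace in her view. So her views in $\mathbf d$ and $\mathbf d'$ arise from the same view by deleting the same entries. Thus $\mathbf d\sim_a\mathbf d'$, and $\hat K_a\psi$ holds at $\mathbf d$.

Finally, let $\mathbf d\preceq\mathbf c\in\rho^P(X)$. Then $\mathbf d\in X$. Each prefix $\mathbf d_1.\mathsf c$ of $\mathbf d$ comes from a prefix $\mathbf c_1.\mathsf c$ of $\mathbf c$ with $\mathbf d_1\preceq\mathbf c_1$. Some guard of $\mathsf c$ holds at $\mathbf c_1$, and by the above it holds at $\mathbf d_1$. So $\mathbf d\in\Gamma^P(X)$. □

*Proof of Theorem 1, part 1.* For privacy ○ each $\sim_a$ is the identity. The truth of a guard then does not depend on $X$, so $X_2=X_1$, as noted in [3]. For the other four tame types all stages are downward closed by Lemma 4, so $X_{k+1}=X_k$ for some $k$ by Lemma 3.

By Lemma 1 we can compute automata for the successive stages until two consecutive ones are equivalent. This yields a deterministic automaton for $\mathcal T_P$, which decides membership.

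Termination is finiteness of a regular language. The leaves of $\mathcal T_P$ form an effectively regular language, so partial correctness is an inclusion between regular languages.

The state of the automaton determines which agents are enabled. An infinite fair computation therefore exists iff there is a reachable nonempty closed walk through accepting states such that every agent enabled at one of its states is the caller on one of its edges. This depends only on the set of edges of the walk, so it is decidable. □

## 5 The Remaining Call Types

### 5.1 Counter machines

We reduce from the halting problem for deterministic two-counter machines started in the configuration $(q_0,0,0)$, which is undecidable [15]. We assume that each state $q$ of the machine $M$ is halting or has one of the following instructions, where $j\in\{1,2\}$:

- *increment*: add 1 to $n_j$ and go to $q'$;
- *test*: if $n_j=0$, add 1 to $n_j$ and go to $q'$; otherwise subtract 1 from $n_j$ and go to $q''$.

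An ordinary zero test is obtained by undoing the addition with a second test. We also assume that if $M$ does not halt, then its counters are unbounded. This can be arranged by letting $M$ simulate a Turing machine that counts its own steps, since then no configuration recurs.

Both reductions have, for each state $q$, an agent $h_q$ and a call $\mathrm{claim}_q$ with callee $h_q$. The guard of this call contains a formula $\gamma_q$, and a formula $\mathit{Cl}_q$ reports that the claim has been made. Each reduction also supplies formulas $\mathit{Zero}_j$ and operators $\mathit{Inc}_j$ and $\mathit{Dec}_j$, which move to a run that represents changed counter values. From these we define

$$\mathit{step}_q=\begin{cases}\mathit{Inc}_j\,\mathit{Cl}_{q'}&\text{for an increment,}\\ (\mathit{Zero}_j\wedge \mathit{Inc}_j\,\mathit{Cl}_{q'})\vee \mathit{Dec}_j\,\mathit{Cl}_{q''}&\text{for a test,}\\ \bot&\text{for a halting state.}\end{cases}$$

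Thus a claim is justified by a possible run that contains the claim for the next configuration. Since the protocol is commonly known, that claim must be justified as well, and so on.

For a call $yz$ let $\mathit{done}(yz)$ be the atom $F_zY$ if the direction is ▷ or ◇, and the atom $F_yZ$ if it is ◁. This atom is true in every run that contains $yz$.

### 5.2 Synchronous calls

Fix any of the six types with privacy ◐. We represent the counters by the times at which certain calls take place.

We use *stations* $z_0,\dots,z_3$, *observers* $a$ and $b$, the agents $h_q$, and auxiliary agents $d_1,\dots,d_4$ and $\ell_1^0,\ell_1^1,\ell_2^0,\ell_2^1,\ell_3$. One more agent, $w$, takes part in no call. A **script run** is a finite prefix of a sequence of the following form.

1. Station $z_0$ calls $a,b,d_1,d_2,d_3$ and the five agents $\ell$ in a fixed order, and then calls $z_1$.
2. For $j=1$ and then $j=2$, station $z_j$ calls $d_j$ some number $k_j\ge0$ of times. Next it chooses $\sigma_j\in\{0,1\}$ and calls $\ell_j^{\sigma_j}$. It then calls $a$ and $b$, starting with $a$ if $\sigma_j=0$ and with $b$ otherwise. Finally it calls $z_{j+1}$.
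3. Station $z_3$ calls $\ell_3$ at most once and then $d_3$ some number of times, making $k_3\ge0$ calls in total. It then calls $a$.
4. Agent $a$ makes at most one call of the form $\mathrm{claim}_q=ah_q$, and then calls $d_4$ forever.

A script run is **finished** if its last call is $z_3a$. Its length is then $N+k_1+k_2+k_3$ for a constant $N$, and its **reading** is the triple

$$(k_1+\sigma_1,\ \ k_2+\sigma_2-\sigma_1,\ \ k_3-\sigma_2).$$

**Lemma 5.**

*(i) For each call $yz$ of the script, $\mathit{done}(yz)$ holds at a script run iff the run contains $yz$.*

*(ii) A script run is $\sim_a$-equivalent to a given finished run iff it is finished and has the same reading.*

*(iii) Two script runs that contain $z_3a$ are $\sim_b$-equivalent iff they agree on their length, on $k_1-\sigma_1$ and on $k_1+k_2-\sigma_2$.*

*Proof.* (i) Suppose that $yz$ has not occurred. Then all calls involving $z$ took place before the first call involving $y$, so $z$ does not have $Y$. This settles ▷ and ◇. For ◁, note that no agent is called after having been a caller. So a callee has only her own secret, and $y$ obtains $Z$ only by calling $z$.

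(ii), (iii) We first check that what the observers see when they are called does not depend on the choices made in the script.

- Under ◁ they see no secrets.
- Under ▷ station $z_j$ always sends $\{Z_0,\dots,Z_j\}$.
- Under ◇ step 1 is fixed. From being called until it calls the next station, if any, $z_j$ with $j\ge1$ has exactly $Z_0,\dots,Z_j$ and the secrets of the other agents called in step 1. The sets of the observers are included in this set.

So the views in question are determined by the length of the run and by the times at which the observer is called. Up to additive constants, $z_1,z_2,z_3$ call $a$ at the times $k_1+\sigma_1$, $k_1+k_2+\sigma_2$ and $k_1+k_2+k_3$. These are the partial sums of the reading. Likewise, $z_1$ and $z_2$ call $b$ at the times $k_1-\sigma_1$ and $k_1+k_2-\sigma_2$. □

Whether the script allows a call $\mathsf c$ next depends only on which calls involving its caller have occurred. By Lemma 5(i) this condition is expressed by a Boolean combination $\mathit{rule}_{\mathsf c}$ of the $\mathit{done}$ atoms of these calls.

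For $\sigma=\sigma_1\sigma_2\in\{0,1\}^2$ let $\mathit{sw}_\sigma=\mathit{done}(z_1\ell_1^{\sigma_1})\wedge\mathit{done}(z_2\ell_2^{\sigma_2})$, and put

$$\langle\sigma,\sigma'\rangle\psi=\hat K_a\big(\mathit{sw}_\sigma\wedge\hat K_b(\mathit{sw}_{\sigma'}\wedge\psi)\big).$$

Define

$$\mathit{Inc}_1=\langle00,11\rangle,\quad \mathit{Dec}_1=\langle11,00\rangle,\quad \mathit{Inc}_2=\langle00,01\rangle,\quad \mathit{Dec}_2=\langle01,00\rangle,$$

$$\mathit{Zero}_j=\hat K_a(\mathit{sw}_{00}\wedge\neg\mathit{done}(z_jd_j)),\qquad \mathit{Cl}_q=\mathit{done}(ah_q)\wedge\neg\mathit{done}(ad_4),$$

$$\mathit{Full}=\hat K_a\neg\mathit{done}(z_3d_3),\qquad \gamma_q=\mathit{Full}\vee\mathit{step}_q .$$

The formula $\mathit{Full}$ will say that the simulation has run out of time. Further, let

$$\Theta=\neg\mathit{done}(z_1d_1)\wedge\neg\mathit{done}(z_2d_2)\wedge\neg\mathit{done}(ad_4)\wedge\big(\neg\mathit{done}(z_3d_3)\vee(\mathit{sw}_{00}\wedge\mathit{Cl}_{q_0})\big).$$

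For each call $\mathsf c$ of the script, with caller $y$, the protocol has the instruction

$$\hat K_y(\mathit{rule}_{\mathsf c}\wedge\hat K_w\Theta)\to\mathsf c ,$$

except that the guard of $\mathrm{claim}_q$ has the additional conjunct $\gamma_q$. Let $\mathcal T$ be the tree of this protocol. Below, formulas are evaluated in $\mathcal T$.

The relations $\sim_y$ link only runs of equal length. On script runs the truth of $\mathit{rule}_{\mathsf c}$ is determined by the caller's view. So by Note 1 and induction on length, $\mathcal T$ consists of script runs. Hence $\sim_w$ links any two runs of $\mathcal T$ of equal length.

Let $H$ be the least length at which no run of $\mathcal T$ satisfies $\Theta$, and let $H=\infty$ if there is no such length. From $\mathcal T=\Gamma^P(\mathcal T)$ we obtain:

> (†) A script run belongs to $\mathcal T$ iff its length is at most $H$ and, if it contains $\mathrm{claim}_q$, then $\gamma_q$ holds just before this call.

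By Lemma 5(ii) the truth of $\gamma_q$ at a finished run depends only on its reading.

**Lemma 6.** *Let $\mathbf c\in\mathcal T$ be finished, with a reading $(2n_1,2n_2,r)$, where $n_1,n_2\in\mathbb N$.*

*(i) $\mathit{Full}$ holds at $\mathbf c$ iff $r\le1$.*

*(ii) Suppose $r\ge2$. Then $\gamma_q$ holds at $\mathbf c$ iff the configuration $(q,n_1,n_2)$ has a successor $(\bar q,\bar n_1,\bar n_2)$ and $\gamma_{\bar q}$ holds at the finished runs with the reading $(2\bar n_1,2\bar n_2,\bar r)$. Here $\bar r=r-3$ if the step adds 1 and $\bar r=r+1$ if it subtracts 1. Such runs exist and are one call shorter than $\mathbf c$.*

*Proof.* (i) A witness for $\mathit{Full}$ has $k_3\le1$, so $r\le1$. Conversely, if $r=-1$, then $\mathbf c$ itself has $k_3=0$. If $r\in\{0,1\}$, take as a witness the run with $\sigma=00$ and $k=(2n_1,2n_2,r)$ in which $z_3$ does not call $d_3$.

(ii) By (†), all script runs without claims of length at most $|\mathbf c|$ are in $\mathcal T$. The finished runs with $\sigma=00$ and the given reading have $k=(2n_1,2n_2,r)$. So $\mathit{Zero}_j$ holds iff $n_j=0$.

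Now consider $\langle\sigma,\sigma'\rangle\mathit{Cl}_{\bar q}$. The outer witness must be a finished run with parameters $k,\sigma$ and the given reading. The inner witness must be a finished run with parameters $k',\sigma'$, followed by $\mathrm{claim}_{\bar q}$. By Lemma 5(iii) they are $\sim_b$-equivalent iff

$$k_1'-\sigma_1'=k_1-\sigma_1,\qquad k_1'+k_2'-\sigma_2'=k_1+k_2-\sigma_2,\qquad k_1'+k_2'+k_3'+1=k_1+k_2+k_3 .$$

The solutions are as follows.

| | $k$ | $k'$ | new reading |
|---|---|---|---|
| $\mathit{Inc}_1$ | $(2n_1,2n_2,r)$ | $(2n_1+1,2n_2,r-2)$ | $(2n_1+2,2n_2,r-3)$ |
| $\mathit{Inc}_2$ | $(2n_1,2n_2,r)$ | $(2n_1,2n_2+1,r-2)$ | $(2n_1,2n_2+2,r-3)$ |
| $\mathit{Dec}_1$ | $(2n_1-1,2n_2,r+1)$ | $(2n_1-2,2n_2,r+1)$ | $(2n_1-2,2n_2,r+1)$ |
| $\mathit{Dec}_2$ | $(2n_1,2n_2-1,r+1)$ | $(2n_1,2n_2-2,r+1)$ | $(2n_1,2n_2-2,r+1)$ |

The entries of $k$ and $k'$ are always nonnegative for $\mathit{Inc}_j$. For $\mathit{Dec}_j$ they are nonnegative iff $n_j>0$. By (†) the inner witness belongs to $\mathcal T$ iff $\gamma_{\bar q}$ holds at the new reading. The claim follows from (i) and the definition of $\mathit{step}_q$. □

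*Proof of Theorem 1, part 2.* For any protocol, the runs of length $L+1$ in $\mathcal T_P=\Gamma^P(\mathcal T_P)$ can be computed from the finitely many runs of length $L$. So membership is decidable; this observation is already made in [3].

Suppose that $M$ does not halt. By Lemma 6 and induction on length, $\gamma_q$ holds at every finished run of $\mathcal T$ with a reading $(2n_1,2n_2,r)$ such that $M$ reaches $(q,n_1,n_2)$. Assume that $H$ is finite.

- If $H\le N$, take the prefix of length $H$ of a finished run with $k=(0,0,0)$.
- If $H>N$, take a finished run with $\sigma=00$ and $k=(0,0,H-N-1)$, followed by $\mathrm{claim}_{q_0}$.

In both cases we get a run of length $H$ that satisfies $\Theta$ and belongs to $\mathcal T$ by (†). This contradicts the choice of $H$, so $H=\infty$. Every script run can be extended by a call that is not a claim. Hence $\mathcal T$ has no leaves, and the protocol is partially correct and does not terminate.

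Suppose now that $M$ halts after $t$ steps. A script run without calls by $z_1,z_2,z_3,a$ to the agents $d_j$ has length at most $N+2$. So a run of $\mathcal T$ of length $N+3t+3$ that satisfies $\Theta$ must be a finished run with the reading $(0,0,3t+2)$, followed by $\mathrm{claim}_{q_0}$. Applying Lemma 6(ii) $t$ times, we find that $\gamma_q$ holds for a halting state $q$ at a reading with $r\ge2$. This is impossible by the same lemma.

So $H$ is finite and the protocol terminates. It is not partially correct, since $w$ learns no secret. Both problems are thus undecidable. □

### 5.3 Asynchronous push and pull with observance α

Fix one of the types (●, ▷, α) and (●, ◁, α). There is no clock now, so we measure time by repetitions of one call between two agents. We write $y\Rightarrow z$ for the call that sends the secrets of $y$ to $z$. Its caller is $y$ under push and $z$ under pull.

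**The calls.** We use agents $a,b,w$, the agents $h_q$, and five agents $v_0,u_1,v_1,u_2,v_2$, whose secrets we call **tags**. Each of these five agents $s$ has a companion $s'$ with the secret $S'$. Under pull we also use agents $o_0,o_1,o_2$. Three more agents $g_1,g_2,g_3$ stay idle until the end of the proof. The protocol has the following calls:

- the **beat** $a\Rightarrow b$, whose caller we denote by $x$;
- for each tag $S$, the **delivery** $s\Rightarrow a$ and the two **masking calls** $s\Rightarrow s'$ and $s'\Rightarrow b$;
- the call $b\Rightarrow w$;
- the claims $\mathrm{claim}_q=xh_q$;
- under pull only, the **probes** $o_j\Rightarrow b$ for $j=0,1,2$.

View these calls as directed edges. Each edge $y\Rightarrow z$ is then the only path from $y$ to $z$. So in a run made of these calls, $\mathit{done}(\mathsf c)$ holds iff $\mathsf c$ has occurred. Moreover, the view of $a$ is determined by the sequence of calls involving her.

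Put $U_0=A$. The secrets $U_j$ and $V_j$ are **partners**, for $j=0,1,2$. The **position** $\mathit{pos}(S)$ of a delivered tag is the number of beats before its delivery, and $\mathit{pos}(A)=0$.

A run made of the above calls is **proper** if it meets the following conditions.

- **(R1)** Each call other than the beat occurs at most once, and no beat follows a claim.
- **(R2, push)** While $a$ has exactly one of two partners, at most one beat occurs.
- **(R2, pull)** Probes occur only before the first beat. After the probe $o_j\Rightarrow b$, a beat occurs only if $b$ has neither $U_j$ nor $V_j$. If $a$ has the partner of $S$, then $S$ is delivered only if at most one beat has occurred since she obtained this partner.

In a proper run the positions of two partners that $a$ has differ by at most 1. A proper run is **complete** if all tags have been delivered. Its **profile** then consists of the number $m$ of beats and the positions of the tags. A complete run **encodes** $(n_1,n_2)$ if

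$$\mathit{pos}(V_0)=1\quad\text{and}\quad\{\mathit{pos}(U_j),\mathit{pos}(V_j)\}=\{n_j,n_j+1\}\ \text{ for }j=1,2.$$

A counter is changed by letting one of its two tags jump over the other. As in Example 2, agent $b$ does not notice the jump if he has received this tag in advance.

**The formulas.** For tags $S$ and $R$ define

$$\mathit{open}(S)=\neg F_bS',\qquad \mathit{all}=\bigwedge_SF_aS,\qquad \mathit{clear}=\mathit{all}\wedge\bigwedge_S\mathit{open}(S),$$

$$(S<R)=\hat K_a(\mathit{open}(S)\wedge F_wS\wedge\neg F_wR),$$

$$\langle S\rangle\psi=\hat K_a\Big(\bigwedge_{R\ne S}\mathit{open}(R)\wedge\hat K_b(\mathit{all}\wedge\psi)\Big).$$

With $(S,R)$ ranging over $(U_j,V_j)$ and $(V_j,U_j)$, put

$$\mathit{Inc}_j\psi=\bigvee_{(S,R)}\big(S<R\wedge\langle S\rangle(R<S\wedge\psi)\big),\qquad \mathit{Dec}_j\psi=\bigvee_{(S,R)}\big(S<R\wedge\langle R\rangle(R<S\wedge\psi)\big).$$

Further, let

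$$\mathit{Zero}_j=(U_j<V_0)\vee(V_j<V_0),\qquad \mathit{Cl}_q=\hat K_a(\mathit{clear}\wedge\mathit{done}(\mathrm{claim}_q)),$$

$$\mathit{Full}=\bigvee_{S\ne V_0}\hat K_a\neg F_bS,\qquad \mathit{Start}=\mathit{all}\wedge\mathit{Cl}_{q_0}\wedge\bigwedge_{j=1,2}(U_j<V_0\wedge U_j<V_j).$$

**The protocols.** Each call $\mathsf c$, with caller $y$, has a single instruction $\hat K_y\psi_{\mathsf c}\to\mathsf c$.

For a call other than the beat, $\psi_{\mathsf c}$ is $\neg\mathit{done}(\mathsf c)$, with the following additional conjuncts:

- $\mathit{clear}\wedge\gamma_q$ for $\mathrm{claim}_q$;
- $\neg F_bA$ for a probe;
- under pull, $\neg F_aR\vee F_bO_j$ for the delivery of $S$, where $\{S,R\}=\{U_j,V_j\}$.

For the beat, $\psi_{\mathsf c}$ is the conjunction of $\bigwedge_q\neg\mathit{done}(\mathrm{claim}_q)$, a formula $G$, and for $j=0,1,2$ the formula

- $(F_aU_j\leftrightarrow F_aV_j)\vee(\neg F_bU_j\wedge\neg F_bV_j)$ under push;
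- $\neg F_bO_j\vee(\neg F_bU_j\wedge\neg F_bV_j)$ under pull.

We use two choices of $\gamma_q$ and $G$.

- In the protocol $P_M$ we take $\gamma_q=\mathit{Full}\vee\mathit{step}_q$ and $G=\neg F_bA\vee\hat K_a\hat K_b\mathit{Start}$.
- In the protocol $Q_M$ we take $\gamma_q=\top$ for halting $q$, $\gamma_q=\mathit{step}_q$ otherwise, and $G=\top$.

All guards are existential and have modal depth at most four. In the next two lemmas $\mathcal T$ is the tree of either protocol, and formulas are evaluated in $\mathcal T$.

**Lemma 7.** *Every run of $\mathcal T$ is proper.*

*Proof.* A call made by $y$ occurs in every run that $y$ considers possible afterwards. This gives (R1).

Under push, suppose that $a$ has exactly one of two partners and a beat has occurred since she obtained it. Then $b$ has this secret in every run that $a$ considers possible, so the guard of the beat is false.

Under pull, the first two conditions of (R2) hold because $b$ knows his own set of secrets. For the third, suppose that $a$ has the partner $R$ of $S$. A witness for the guard of the delivery of $S$ must then contain the probe $o_j\Rightarrow b$. This witness lies in $\mathcal T$, so it satisfies the first two conditions. Hence at most one beat occurs in it after $a$ obtained $R$. The same is true of the actual run, as $a$ has the same view in both. □

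**Lemma 8.**

*(i) If $\mathit{Start}$ holds at a run with $m$ beats, then $\gamma_{q_0}$ holds at a run with $m$ beats that encodes $(0,0)$.*

*(ii) Suppose that $\mathbf c\in\mathcal T$ has $m$ beats and encodes $(n_1,n_2)$. If $\mathit{Full}$ holds at $\mathbf c$, then $m=\max(n_1,n_2)+1$. If $\mathit{step}_q$ holds at $\mathbf c$, then $(q,n_1,n_2)$ has a successor $(\bar q,\bar n_1,\bar n_2)$, and $\gamma_{\bar q}$ holds at a run with $m$ beats that encodes $(\bar n_1,\bar n_2)$.*

*Proof.* The view of $a$ determines whether a run is complete, and its profile. The view of $b$ determines $m$ and which tags are open. In a complete run it also determines the position of each open tag $S$. Indeed, $b$ obtains $S$ in beat number $\mathit{pos}(S)+1$ if $\mathit{pos}(S)<m$, and does not obtain it if $\mathit{pos}(S)=m$.

We derive three facts about complete runs of $\mathcal T$.

(a) *If $S<R$ holds, then $\mathit{pos}(S)<\mathit{pos}(R)$.* In the witness, $b$ has $S$ but not $R$ at the time of the call $b\Rightarrow w$. As $S$ is open, some beat carried $S$ but not $R$.

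(b) *If $\langle S\rangle\psi$ holds, then $\psi$ holds at a complete run whose profile differs at most in the position of $S$.* The outer witness has the same profile, and all tags other than $S$ are open in it. The inner witness is complete and gives $b$ the same view.

(c) *If $\mathit{Cl}_q$ holds, then $\gamma_q$ holds at a complete run with the same profile.* The witness $\mathbf d=\mathbf d_1.\mathrm{claim}_q.\mathbf d_2$ has the same profile and satisfies $\mathit{clear}$. There is no beat in $\mathbf d_2$. The guard of the claim provides a run $\mathbf e\sim_x\mathbf d_1$ that satisfies $\mathit{clear}\wedge\gamma_q$. If $x=a$, then $\mathbf d_1$ is complete, so $\mathbf e$, $\mathbf d_1$ and $\mathbf d$ have the same profile. If $x=b$, then $b$ sees the same sets in the beats of $\mathbf e$ and of $\mathbf d$. Both runs satisfy $\mathit{clear}$, so again they have the same profile.

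By (a) and properness, a run that satisfies $\mathit{Start}$ encodes $(0,0)$. So (i) follows from (c).

For (ii), the formula $\hat K_a\neg F_bS$ implies that no beat follows the delivery of $S$. This gives the claim about $\mathit{Full}$. By (a), $\mathit{Zero}_j$ implies $n_j=0$.

By (a) and (b), $\mathit{Inc}_j\psi$ provides a complete run satisfying $\psi$ in which the tag formerly at position $n_j$ lies above its partner. The rest of the profile is unchanged. By properness the new position is $n_j+2$. Similarly, $\mathit{Dec}_j\psi$ moves the tag at position $n_j+1$ to $n_j-1$, so in particular $n_j>0$. Applying (c) completes the proof. □

For the converse direction we exhibit a set of runs that justifies itself.

**Lemma 9.**

*(i) If $M$ does not halt, then the tree of $P_M$ is infinite.*

*(ii) If $M$ halts, then $\mathit{Start}$ holds at some run of the tree of $Q_M$.*

*Proof.* A **core** is a proper run that consists only of beats and deliveries. Deleting all other calls from a proper run $\mathbf c$ leaves a core $\mathbf c^\circ$. Any assignment of positions in $\{0,\dots,m\}$ to the tags under which partners differ by at most 1 is realised by a core with $m$ beats.

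Say that a core **fits** $q$ if it encodes a pair $(n_1,n_2)$ such that $M$ reaches $(q,n_1,n_2)$. In case (ii) we also require that its number of beats exceeds all counter values in the computation of $M$. Let $Y$ consist of

- the proper runs without claims, and
- the proper runs $\mathbf d_1.\mathrm{claim}_q.\mathbf d_2$ with exactly one claim such that $\mathbf d_1\sim_x\mathbf e$ for some core $\mathbf e$ that fits $q$.

This set is closed under prefixes. In the rest of the proof formulas are evaluated in $Y$.

For a core $\mathbf e$ and a set $\Sigma$ of tags, let $\mathbf e[\Sigma]$ be $\mathbf e$ preceded by the calls $s\Rightarrow s'$ and then $s'\Rightarrow b$ for each $S\in\Sigma$, the tags being taken in a fixed order. Let $\mathbf e[\Sigma,q]$ be $\mathbf e[\Sigma].\mathrm{claim}_q$ if $x=a$, and $\mathbf e[\Sigma]$ if $x=b$. We use two observations.

(A) *If $\mathbf e$ fits $q$, then $\mathbf e[\Sigma,q]$ belongs to $Y$ and satisfies $\mathit{Cl}_q$. Moreover, both $\mathbf e$ and $\mathbf e[\Sigma,q]$ satisfy $S<R$ whenever $\mathit{pos}(S)<\mathit{pos}(R)$.*

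Membership holds because $\mathbf e[\Sigma]\sim_a\mathbf e$. A witness for $\mathit{Cl}_q$ is $\mathbf e.\mathrm{claim}_q$. A witness for $S<R$ is obtained by removing the masking calls and inserting $b\Rightarrow w$ directly after beat number $\mathit{pos}(S)+1$.

(B) *If cores $\mathbf e$ and $\mathbf e'$ have the same number of beats and the same positions of the tags outside $\Sigma$, then $\mathbf e\sim_a\mathbf e[\Sigma]\sim_b\mathbf e'[\Sigma,q]$.*

Indeed, $b$ has all tags from $\Sigma$ before the first beat. So his set after each beat is the same in the last two runs, and under observance α he sees nothing more.

We now show that for every $\mathbf c.\mathsf c\in Y$ the guard of $\mathsf c$ holds at $\mathbf c$. We use the guards of $P_M$ in case (i) and those of $Q_M$ in case (ii).

*Claims.* Let $\mathsf c=\mathrm{claim}_q$ and take as the witness a core $\mathbf e\sim_x\mathbf c$ that fits $q$. It satisfies $\mathit{clear}$ and contains no claim, so only $\gamma_q$ remains to be checked. Suppose that $\mathbf e$ has $m$ beats and encodes $(n_1,n_2)$.

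In case (i), if $m=\max(n_1,n_2)+1$, then $\mathit{Full}$ holds with the witness $\mathbf e$. In case (ii), if $q$ is halting, then $\gamma_q=\top$. In all other cases $(q,n_1,n_2)$ has a successor $(\bar q,\bar n_1,\bar n_2)$ with $\bar n_1,\bar n_2<m$. Letting the appropriate tag $S$ jump over its partner gives a core $\mathbf e'$ with $m$ beats that fits $\bar q$. By (B),

$$\mathbf e\sim_a\mathbf e[\{S\}]\sim_b\mathbf e'[\{S\},\bar q].$$

By (A) the required comparisons hold at both ends, including $\mathit{Zero}_j$ at $\mathbf e$ if $n_j=0$, and $\mathit{Cl}_{\bar q}$ holds at the right end. So $\mathit{step}_q$ holds at $\mathbf e$.

*Beats.* Here $\mathbf c$ has no claim. Take as the witness $\mathbf c^\circ$ under push and $\mathbf c$ itself under pull. By (R2) for $\mathbf c.\mathsf c$ it satisfies all conjuncts other than $G$.

It remains to check $G$ in case (i). If $\mathbf c$ has no beats, then $\neg F_bA$ holds. Otherwise let $\mathbf e_0$ be a core with as many beats as $\mathbf c$, in which $U_1,U_2$ have position 0 and $V_0,V_1,V_2$ have position 1. It fits $q_0$. Let $\Sigma$ be the set of all tags. The witness is $\sim_a$-equivalent to $\mathbf c^\circ[\Sigma]$, which by (B) is $\sim_b$-equivalent to $\mathbf e_0[\Sigma,q_0]$. By (A) the last run satisfies $\mathit{Start}$.

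*Other calls.* The run $\mathbf c$ is itself a witness, with one exception. This is the delivery under pull of a tag from $\{U_j,V_j\}$ whose partner $a$ already has. Then we take the probe $o_j\Rightarrow b$ followed by $\mathbf c^\circ$. This run is proper, because at most one beat has occurred since $a$ obtained the partner.

By Note 1, $Y$ is therefore contained in the respective tree. It contains cores with any number of beats, which proves (i). In case (ii), take $\mathbf e_0$ as above with sufficiently many beats. By (A), $\mathit{Start}$ holds at $\mathbf e_0[\emptyset,q_0]$ in $Y$. Being existential, it also holds there in the tree. □

*Proof of Theorem 1, part 3.* We first consider termination. If $M$ does not halt, then $P_M$ does not terminate, by Lemma 9(i).

Suppose that $M$ halts, and let $m$ exceed all its counter values by at least 2. If $\mathit{Start}$ held at a run with $m$ beats, then by Lemma 8 we could follow the computation of $M$ through runs with $m$ beats, with $\mathit{Full}$ false throughout. We would conclude that $\mathit{step}_q$ holds for a halting state $q$, which is absurd. So $G$ is false at all runs with $m$ beats, and no run has more than $m$ beats. By (R1) the tree is finite. Thus $P_M$ terminates iff $M$ halts.

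Next, $\mathit{Start}$ holds somewhere in the tree of $Q_M$ iff $M$ halts. One direction is Lemma 9(ii). For the other, suppose that $\mathit{Start}$ holds at a run with $m$ beats and that $M$ does not halt. By Lemma 8 all counter values of $M$ are then below $m$, contrary to our assumption on $M$.

Let $Q'_M$ be $Q_M$ extended by the instructions

$$\hat K_{g_1}(\neg\mathit{done}(g_1g_2)\wedge\mathit{Start})\to g_1g_2,\qquad \hat K_{g_2}\neg\mathit{done}(g_1g_2)\to g_2g_3 .$$

By Note 1 the tree of $Q_M$ is contained in that of $Q'_M$. Conversely, let $Z$ be obtained by erasing the new calls from the runs of the tree of $Q'_M$. Erasure preserves the views and secrets of all agents other than $g_1,g_2,g_3$, so it preserves the truth of the old guards and of $\mathit{Start}$. Hence $Z\subseteq\Gamma^{Q_M}(Z)$, and $Z$ is contained in the tree of $Q_M$. It follows that $\mathit{Start}$ holds somewhere in the tree of $Q'_M$ iff $M$ halts.

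If $M$ does not halt, then $g_1g_2$ is never permitted and $g_2g_3$ is always permitted. So the tree has no leaves, and $Q'_M$ is partially correct.

If $M$ halts, then $g_1g_2$ is permitted at every run that does not contain it, in particular at $\epsilon$. Take a run of the tree of $Q_M$ that contains a claim, and append $g_1g_2$. From then on neither the beat nor $g_2g_3$ is permitted, and every other call occurs at most once. So this run extends to a leaf. Agent $g_1$ does not have $A$ there, so $Q'_M$ is not partially correct.

Thus the one-call run $g_1g_2$ belongs to the tree of $Q'_M$ iff $M$ halts, and $Q'_M$ is partially correct iff $M$ does not halt. □

## 6 Applications of the Classification

For tame types the agents need not remember their whole history, although their knowledge is defined in terms of it.

**Corollary 1.** *For a tame call type and a protocol $P$ with existential guards, one can compute for each agent a finite automaton that reads her view and determines, at every run of $\mathcal T_P$, which of her guards hold.*

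*Proof.* A guard $\phi$ of agent $a$ holds at $\mathbf c\in\mathcal T_P$ iff $v_a(\mathbf c)\in v_a([\![\phi]\!]_{\mathcal T_P})$. This language is effectively regular by Theorem 1 and Lemma 1. □

By Lemma 1 every finite stage $X_k$ is effectively regular, for all 18 types. So undecidability appears only in the limit, when the protocol becomes common knowledge. The next corollary shows that the relevant properties of a call type stand or fall together.

**Corollary 2.** *For a call type $\tau$ the following are equivalent, where $P$ ranges over the protocols with existential guards on arbitrary finite sets of agents.*

*(a) $\tau$ is tame.*

*(b) For every $P$ the iteration of $\rho^P$ stops after finitely many steps.*

*(c) For every $P$ the tree $\mathcal T_P$ is regular.*

*(d) Termination is decidable.*

*(e) Partial correctness is decidable.*

*Proof.* By Theorem 1, (a) implies (b) and is equivalent to each of (d) and (e). By Lemma 1, (b) implies (c).

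Assume (c). By Note 1 a protocol then fails to terminate iff there is an infinite regular set $Y$ with $Y\subseteq\Gamma^P(Y)$. By Lemma 1 this condition is semidecidable. If $\tau$ were not tame, the reductions of Section 5 would make non-halting semidecidable. So (c) implies (a). □

Finally, our classification does not follow the order of informativeness established in [3]. There it is shown that the indistinguishability relations grow strictly along the chain

(○, ▷, β) ⊂ (◐, ▷, β) ⊂ (●, ▷, β) ⊂ (●, ▷, α).

By Theorem 1, termination along this chain is in turn decidable, undecidable, decidable and undecidable.

## 7 Conclusions

We determined for which of the 18 call types of [3] the greatest fixpoint semantics of commonly known protocols with existential guards is effective. For the ten tame types it yields computable finite-state agents and decidable verification problems. For the other eight, termination and partial correctness are undecidable, and for two of them so is membership.

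Three questions remain open.

The first is the complexity of verification for the four asynchronous tame types. Our proof gives no explicit bound on the number of stages or on the size of the automata.

The second concerns the scope of the negative results. Our reductions use nested modalities and give different instructions to different agents. We do not know whether the results persist for guards without nesting, or for symmetric protocols.

The third concerns asynchronous protocols whose guards are not existential. The operator $\Gamma^P$ then need not be monotone, and one may ask whether the existence of a fixpoint is decidable.
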